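# Which features of a regression can be checked after dimension reduction?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A subspace is sufficient for a functional of the conditional law of a response, such as its mean, variance or median, if that functional depends on the predictors only through their projection. We determine the functionals for which sufficiency can be tested. Suppose that the predictor density lies in a given $L^1$-compact class, some member of which is positive on a ball, and that the conditional laws are arbitrary apart from being dominated by a fixed measure. Then a valid test consistent against all alternatives exists if and only if the functional has the same level sets as a sequence of expectations of bounded functions. The same condition is necessary and sufficient for consistent estimation of the structural dimension.

We next treat every smooth, full-rank function of finitely many conditional moments, for predictors with a smooth positive density on a cube. If the level must hold whenever the moments have Hölder smoothness $s$, then the minimax separation rate against smooth alternatives, in a kernel distance, is $n^{-\min\{1/2,\,4s/(4s+k)\}}$. The index $k$ is zero, the reduced dimension or the original dimension, according as the level sets are parallel, flat but not parallel, or curved. A mean, a ratio of means and a variance illustrate the three cases.

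*Some key words:* Central subspace; Collapsibility; Conditional independence; Minimax test; Statistical functional; Structural dimension.

## 1. INTRODUCTION

Consider the regression of a scalar or vector response $Y$ on $X\in\mathbb R^p$, and write $Q_x$ for the law of $Y$ given $X=x$. Sufficient dimension reduction seeks a subspace $\mathcal S$ such that $Q_x$ depends on $x$ only through the orthogonal projection $\mathcal P_{\mathcal S}x$ (Cook, 1998). Often only one feature $T(Q_x)$ matters. We call $\mathcal S$ *$T$-sufficient* if, for all $x$ and $x'$ outside a set of probability zero,

$$\mathcal P_{\mathcal S}x=\mathcal P_{\mathcal S}x'\quad\Longrightarrow\quad T(Q_x)=T(Q_{x'}).\tag{1}$$

The least dimension of such a subspace is the structural dimension $d_T$. Estimation methods exist for the mean (Cook & Li, 2002), the variance (Zhu & Zhu, 2009) and general functionals, including quantiles (Luo et al., 2014).

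Chen et al. (2015) asked how a proposed reduction can be checked without relying on the assumptions that produced it. They gave a test for the whole conditional law, and ended by asking for diagnostics for the mean, the variance and general features. The difficulty they identified is that the feature must itself be estimated. Their formulation, $Y\perp\!\!\!\perp T(Q_X)\mid\mathcal P_{\mathcal S}X$, follows from (1) and is equivalent to it for the mean. We use (1), which is the usual definition.

Much is now known about the whole conditional law. If the predictor law is unrestricted, no valid test of conditional independence has power above its level (Shah & Peters, 2020). Even pointwise asymptotic validity is incompatible with consistency against all alternatives (Sutherland, 2026; see also Boeken et al., 2026). The obstruction disappears under smoothness conditions (Neykov et al., 2021) or when the predictor law is known (Candès et al., 2018), and in the latter case the mean can be handled too (Zhang & Janson, 2020). For other features there are general constructions, such as those of Osom et al. (2026) and Yu et al. (2026). The latter choose a dimension for a general loss, assuming that the fitted prediction rules converge faster than $n^{-1/4}$. To our knowledge, no earlier result says which features need assumptions on the regression, or how strong those assumptions must be.

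Theorem 1 answers the first question for an arbitrary map $T$. Under Conditions 1 and 2 below, which impose no smoothness on the regression, every failure of sufficiency can be detected exactly when $T$ is a relabelled family of expectations. The obstruction for all other functionals differs from that of Shah and Peters, because it persists when $X$ is known to be standard normal.

Theorem 2 answers the second question for smooth, full-rank functions of finitely many moments, under Conditions 3–5. To check a $d$-dimensional reduction with root-$n$ power against smooth alternatives, the smoothness threshold under the null hypothesis is $0$, $d/4$ or $p/4$. No other value occurs, and the case is read from the first two derivatives of the functional.

## 2. THEORETICAL DEVELOPMENTS

### 2·1. *Preliminaries*

We observe $n$ independent copies of $(X,Y)\sim P$. Fix $\alpha\in(0,1)$ and a subspace $\mathcal S$ of dimension $d$, where $1\le d<p$. A test $\varphi_n$ is a measurable function of the data with values in $[0,1]$. It has level $\alpha$ if its expectation $P^n\varphi_n$ is at most $\alpha$ for every null law $P$.

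For a finite signed or vector measure $u$, or an integrable function, define

$$\|u\|_*^2=\iint e^{-|x-x'|}\,u(dx)^{\mathsf T}u(dx').$$

This is a norm. Like distance covariance, it is a weighted $L^2$ norm of a Fourier transform, the weight being proportional to $(1+|\omega|^2)^{-(p+1)/2}$.

### 2·2. *Diagnostics without smoothness*

*Condition 1.* The density $f$ of $X$ belongs to a given compact subset $\mathcal F$ of $L^1(\mathbb R^p)$. Some member of $\mathcal F$ is positive on an open ball.

*Condition 2.* Each $Q_x$ belongs to the set $\mathcal M$ of all laws having a density with respect to a given $\sigma$-finite Borel measure $\nu$. The functional $T$ is any map from $\mathcal M$ to any set.

Condition 1 covers a known normal density, compact families of normal densities, and Hölder balls on a cube. Some restriction is unavoidable, by the theorem of Shah & Peters (2020). Condition 2 covers discrete and continuous responses, and requires neither continuity nor measurability of $T$.

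Let $\mathcal L$ be the class of all joint laws satisfying these conditions, and let $\mathcal N(\mathcal S)\subset\mathcal L$ be the laws satisfying (1). Say that $T$ is of *expectation type* if there are bounded measurable functions $g_1,g_2,\ldots$ such that

$$T(Q)=T(Q')\quad\Longleftrightarrow\quad \int g_j\,dQ=\int g_j\,dQ'\ \text{ for all } j.\tag{2}$$

Examples are the whole law, an exceedance probability, and the mean of a bounded response.

For such a functional we may take $g_1=1$ and $|g_j|\le1$. Let $q_{j,P}$ be the measure $A\mapsto E_P\{g_j(Y)1(X\in A)\}$, and let $\hat P_n$ be the empirical law. Put

$$D(P,P')^2=\sum_{j}2^{-j}\|q_{j,P}-q_{j,P'}\|_*^2,\qquad D_n(\mathcal S)=\inf_{P'\in\mathcal N(\mathcal S)}D(\hat P_n,P').$$

**THEOREM 1.** *Under Conditions 1 and 2, the following are equivalent.*

*(i) The functional $T$ is of expectation type.*

*(ii) For every $P\in\mathcal L\setminus\mathcal N(\mathcal S)$, some test of level $\alpha$, at some sample size, has power greater than $\alpha$ at $P$.*

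*(iii) There are tests, of level $\alpha$ for every $n$, whose power tends to one at every $P\in\mathcal L\setminus\mathcal N(\mathcal S)$.*

*(iv) There are tests with $\limsup_nP^n\varphi_n\le\alpha$ for each $P\in\mathcal N(\mathcal S)$ and $P^n\varphi_n\to1$ for each other $P\in\mathcal L$.*

*(v) Some estimator converges in probability to $d_T$ under every $P\in\mathcal L$.*

*When they hold, the test in (iii) may be taken to reject if $D_n(\mathcal S)>(n\alpha)^{-1/2}$. With probability at least $1-\alpha$, this rule rejects no $T$-sufficient subspace of any dimension.*

The proof is in the Appendix and rests on the following idea. Two null regressions can be interlaced in thin slabs of the reduced predictor without violating (1), and a sample of fixed size then sees only their average. Testability therefore forces the relation $T(Q)=T(Q')$ to be preserved under mixing. This is a form of the independence axiom of expected utility theory, and we deduce (2) by an argument like that of Dubra et al. (2004). For (iv) and (v) we use gluing and Baire category, following Dembo & Peres (1994), Boeken et al. (2026) and Sutherland (2026).

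When $T$ is not of expectation type, some alternatives may still be detected. Call $P$ *undetectable* if every test of level $\alpha$, at every sample size, has power at most $\alpha$ at $P$. The classical criterion of Kraft (1955) involves mixtures of $n$-fold product laws. Here it reduces to a criterion on one observation.

**PROPOSITION 1.** *Suppose Conditions 1 and 2 hold with $\mathcal F=\{f\}$.*

*(i) A law in $\mathcal L$ is undetectable if and only if it lies in the total variation closure of the convex hull of $\mathcal N(\mathcal S)$. Against any other law in $\mathcal L$, some tests of level $\alpha$ have power tending to one.*

*(ii) If $\nu$ is Lebesgue measure on $[0,1]$ and $T$ is the variance, or any translation-invariant functional, then every law in $\mathcal L$ is undetectable.*

*(iii) Let $\nu$ be Lebesgue measure on $\mathbb R$ and let $T$ be the smallest median. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal P_{\mathcal S}X$. Then $P$ is undetectable if and only if its conditional distribution function satisfies*

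$$F(y\mid X)-F(y\mid X')\le1/2\quad\text{almost surely, for every }y.\tag{3}$$

For example, let $Y=\mu(X)+\epsilon$ with an independent normal error. By (3), a failure of sufficiency for the median can be detected exactly when $|\mu(X)-\mu(X')|$ exceeds the interquartile range of $\epsilon$ with positive probability.

### 2·3. *Three classes of smooth functionals*

We now drop Conditions 1 and 2 and consider $T(Q)=\Phi(\int g\,dQ)$, where $g$ takes values in $\mathbb R^J$. Write

$$\theta(x)=E\{g(Y)\mid X=x\},\qquad t(x)=\Phi\{\theta(x)\}.$$

Choose coordinates $x=(z,w)\in\mathbb R^d\times\mathbb R^{p-d}$ in which $z$ is the reduced predictor.

*Condition 3.* The laws $Q_x$ range over a convex class $\mathcal M$, each member of which gives $g$ a finite second moment. The set $\{\int g\,dQ:Q\in\mathcal M\}$ contains an open convex set $O$. The map $\Phi:O\to\mathbb R^L$ is infinitely differentiable, and $D\Phi$ has rank $L\ge1$ everywhere.

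The tangent space to the level set through $\theta$ is $\mathcal K(\theta)=\ker D\Phi(\theta)$. Define the *index* of $\Phi$ by

$$k=\begin{cases}0,&\mathcal K(\theta)\text{ does not depend on }\theta,\\ p,&D^2\Phi(\theta)(v,v)\ne0\text{ for some }\theta\text{ and some }v\in\mathcal K(\theta),\\ d,&\text{otherwise.}\end{cases}$$

By Lemma A3, the connected components of the level sets are parallel flats if $k=0$, and are flat but not all parallel if $k=d$. If $k=p$, some level set is curved.

*Condition 4.* The values $\theta(x)$ lie in a compact convex set $\Theta\subset O$ with nonempty interior. The restriction of $\Phi$ to this interior also has index $k$.

*Condition 5.* The predictor has a density $f$ on $[0,1]^p$ with $f\ge1/M$ and $\|f\|_{C^p}\le M$, and $E\{|g(Y)|^2\mid X\}\le M$.

The second part of Condition 4 holds for all sufficiently large $\Theta$, and for every $\Theta$ if $\Phi$ is analytic. The density in Condition 5 need not be known. A smooth positive density on another domain is brought into this form by conditioning on a box, which preserves (1).

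For $0<s\le p$, let $\mathcal L_s$ be the laws satisfying Conditions 3–5 whose Hölder norm $\|\theta\|_{C^s}$ is at most $M$. Let $\mathcal N_s\subset\mathcal L_s$ be those satisfying (1). With $\bar u(z)=\int u(z,w)\,dw$, regarded also as a function on the cube, define the discrepancy

$$\Delta(P)=\|t-\bar t\|_*.$$

It vanishes exactly when (1) holds. We require validity over $\mathcal N_s$ and measure power over the smooth class $\mathcal L_p$, so that the rate reflects only the cost of guarding against rough null regressions. Put

$$\rho_n=n^{-\min\{1/2,\ 4s/(4s+k)\}},\qquad m=\lceil n^{2/(4s+k)}\rceil.$$

### 2·4. *Sufficiency test and minimax rates*

Let $G=\{1,g(Y)\}$ and $q_P=(f,f\theta)$. Split the data into two samples of size $n'=\lfloor n/2\rfloor$. Let $\hat q_1$ and $\hat q_2$ be the averages of $G_i\delta_{X_i}$ over the two samples.

From the first sample, choose $\tilde P\in\mathcal L_p$ so that $\tilde q=q_{\tilde P}$ minimizes $\|\tilde q-\hat q_1\|_*$ to within $1/n$. The choice can be made measurably from a countable dense set. The second sample measures the lack of fit of $\tilde q$ in two ways. The first is

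$$V_n=\|\hat q_2-\tilde q\|_*.$$

For the second, suppose $k>0$. Let $x_{(1)}$ denote the first $k$ coordinates of $x$, and $x_{(2)}$ the remaining ones, if any. Let $\phi_1,\ldots,\phi_{m^k}$ be an orthonormal basis of the polynomials on $[0,1]^k$ of degree less than $m$ in each variable. Define

$$K_m(x,x')=e^{-|x_{(2)}-x'_{(2)}|}\sum_l\phi_l(x_{(1)})\phi_l(x'_{(1)}),$$

$$U_n=\frac1{n'(n'-1)}\sum_{i\ne j}\iint K_m(x,x')\,\varepsilon_i(dx)^{\mathsf T}\varepsilon_j(dx'),$$

where $\varepsilon_i=G_i\delta_{X_i}-\tilde q$ and the sum is over the second sample. If $k=0$, set $U_n=0$. For a constant $\lambda$, we reject when

$$\Delta(\tilde P)>\lambda\,(V_n+|U_n|+\rho_n).\tag{4}$$

**THEOREM 2.** *Suppose Conditions 3–5 hold, $0<s\le p$ and $\gamma\in(0,1)$.*

*(i) There are constants $\lambda$ and $C$ such that, for every $n\ge4$, the test (4) has level $\alpha$ over $\mathcal N_s$ and has power at least $1-\gamma$ at every $P\in\mathcal L_p$ with $\Delta(P)\ge C\rho_n$.*

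*(ii) If $M$ is sufficiently large, there is $c>0$ with the following property. For every $n$ there is $P\in\mathcal L_p$ with $\Delta(P)\ge c\rho_n$ at which every test of level $\alpha$ over $\mathcal N_s$ has power at most $\alpha+\gamma$. This remains true if $X$ is known to be uniform.*

Thus the rate $n^{-1/2}$ is attainable if and only if $s\ge k/4$. The alternative in (ii) is a smooth single-index regression whose direction is orthogonal to $\mathcal S$.

The exponent $4s/(4s+k)$ is familiar from the estimation of integral functionals in dimension $k$ (Birgé & Massart, 1995; Robins et al., 2009). The effect of a rough mean on variance estimation is also known (Wang et al., 2008), and our use of $U_n$ follows the confidence sets of Robins & van der Vaart (2006). What is new is the classification of all functionals in Condition 3, and the identification of $k$ from their level sets.

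The reason for the three cases is as follows. Small, rapid oscillations of $\theta$ are invisible, but they can shift the apparent value of $t$ at second order. Along a curved level set, $\theta$ can oscillate in all $p$ variables and produce such a shift. Oscillation within a flat level set produces none, so $\theta$ must move between level sets, and (1) allows this only as a function of $z$. If the level sets are parallel, even that movement leaves (1) true after averaging.

## 3. PRACTICAL GUIDELINES

### 3·1. *Choice of feature*

Table 1 lists common cases. For the treatment effects, $Y$ consists of a treatment indicator, assigned by a fair coin, and a binary outcome. Then $\theta_1$ and $\theta_2$ are the risks in the two arms, and (1) says that $z$ accounts for all effect modification.

Table 1. *Smoothness needed under the null hypothesis for root-$n$ power against smooth alternatives*

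| Feature | $\Phi(\theta)$ | $k$ | Smoothness |
|---|---|---|---|
| Mean | $\theta_1$ | $0$ | any $s>0$ |
| Mean and variance jointly | $(\theta_1,\theta_2-\theta_1^2)$ | $0$ | any $s>0$ |
| Risk difference | $\theta_2-\theta_1$ | $0$ | any $s>0$ |
| Ratio of means, risk ratio | $\theta_2/\theta_1$ | $d$ | $s\ge d/4$ |
| Variance | $\theta_2-\theta_1^2$ | $p$ | $s\ge p/4$ |
| Covariance | $\theta_3-\theta_1\theta_2$ | $p$ | $s\ge p/4$ |
| Log odds ratio | $\operatorname{logit}\theta_2-\operatorname{logit}\theta_1$ | $p$ | $s\ge p/4$ |

The level sets of a ratio lie on rays from the origin. In the last three rows, tangent vectors are $(1,2\theta_1)$, $(1,1,\theta_1+\theta_2)$ and $\{\theta_1(1-\theta_1),\theta_2(1-\theta_2)\}$. They give $D^2\Phi(v,v)=-2$, $-2$ and $2(\theta_2-\theta_1)$, respectively.

Checking the variance alone therefore involves the full dimension $p$, whereas checking it jointly with the mean does not. Convexity of level sets is the property behind elicitability (Gneiting, 2011) and behind the collapsibility of the risk ratio in randomized trials (Greenland et al., 1999). The ratio and the median show that it is not enough for a diagnostic free of smoothness assumptions.

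### 3·2. *Amount of smoothing*

When $k>0$, the test (4) examines $k$ coordinates at resolution $1/m$, which is of order $n^{-2/(4s+k)}$. Here $s$ is the least smoothness at which validity is wanted. No data-driven choice can keep that validity and improve the rate on smooth regressions, because the alternative in Theorem 2(ii) is already smooth.

### 3·3. *Assessing estimated subspaces*

The last assertion of Theorem 1 allows $\hat{\mathcal S}$ to be computed from the same data by any method. The probability that $\hat{\mathcal S}$ is sufficient and yet rejected is at most $\alpha$. If $\hat{\mathcal S}$ converges in probability to a subspace that is not sufficient, the proof shows that it is rejected with probability tending to one. An estimate that is close to a sufficient subspace, but is not itself sufficient, may be rejected.

## 4. DISCUSSION

The need to estimate the feature, noted by Chen et al. (2015), can be avoided for functionals of expectation type. For every other functional it is a real obstruction, and knowledge of the predictor law does not remove it.

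Theorem 2 is narrower than Theorem 1. It does not cover functionals that depend on infinitely many moments, such as a quantile of an unrestricted continuous response, and it gives no rate against rough alternatives. The tests are constructed to establish what is attainable. They involve optimization over function classes, the constant in (4) depends on $M$, and we have not studied them numerically.

## APPENDIX

### A·1. *Two lemmas*

Write $P_l\rightharpoonup P$ if $P_l(A)\to P(A)$ for every measurable $A$, and the densities of the $P_l$ with respect to $dx\,d\nu$ are bounded by one integrable function. The first part of the next lemma is a variant of Lemma 4.2 of Sutherland (2026).

**LEMMA A1.** *(i) If $P_l\rightharpoonup P$, then $P_l^n\varphi\to P^n\varphi$ for every $n$ and every test $\varphi$.*

*(ii) Let $P^{(0)},\ldots,P^{(N-1)}\in\mathcal L$ have the same predictor density, and let $b\ne0$. Let $P_l$ have this predictor density and use the conditional law of $P^{(i)}$ wherever $\lfloor l\,b^{\mathsf T}x\rfloor\equiv i \pmod N$. Then $P_l\rightharpoonup N^{-1}\sum_iP^{(i)}$.*

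*Proof.* Let $H$ be the dominating function in (i). It also dominates the density of $P$. The conclusion holds for linear combinations of indicators of product sets. These are dense in $L^1$ of the finite measure with density $H^{\otimes n}$, and the approximation error is bounded uniformly in $l$.

In (ii), the sum of the $N$ densities is a dominating function. By the Riemann–Lebesgue lemma, the indicator of each residue class converges weak-$*$ in $L^\infty(\mathbb R^p)$ to $1/N$. □

Write $Q\sim Q'$ if $T(Q)=T(Q')$, and regard $\mathcal R=\{(Q,Q'):Q\sim Q'\}$ as a subset of $L^1(\nu)^2$.

**LEMMA A2.** *Under Condition 2, if $\mathcal R$ is closed and convex, then $T$ is of expectation type.*

*Proof.* The set $\mathcal V=\{c(Q-Q'):c\ge0,\ Q\sim Q'\}$ is a symmetric convex cone, and hence a linear space. We first show that $Q-Q'\in\mathcal V$ implies $Q\sim Q'$.

Suppose $Q-Q'=c(H-H')$ with $c>0$ and $H\sim H'$. For an integer $N$, put $\epsilon=c/(c+N)$ and $Q_i=Q'+(i/N)(Q-Q')$. By convexity, for $0\le i<N$,

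$$(1-\epsilon)Q_i+\epsilon H'\ \sim\ (1-\epsilon)Q_i+\epsilon H=(1-\epsilon)Q_{i+1}+\epsilon H'.$$

Transitivity gives $(1-\epsilon)Q'+\epsilon H'\sim(1-\epsilon)Q+\epsilon H'$. Letting $N\to\infty$ gives $Q'\sim Q$.

Next, $\mathcal V$ is closed. If $v_l\in\mathcal V$ and $v_l\to v\ne0$, the normalized positive and negative parts of $v_l$ belong to $\mathcal M$ and are equivalent, by the preceding step. So are their limits, and thus $v\in\mathcal V$.

Since $L^1(\nu)$ is separable, the Hahn–Banach theorem gives countably many $g_j\in L^\infty(\nu)$ whose common kernel is $\mathcal V$. They satisfy (2). □

### A·2. *Proof of Theorem 1*

Clearly (iii) implies (ii) and (iv). We show that (i) implies (iii) and (v), and that failure of (i) implies failure of (ii), (iv) and (v).

*Sufficiency.* Assume (i). By Fubini's theorem, (1) holds if and only if each $\mu_j(X)=E\{g_j(Y)\mid X\}$ is almost surely a measurable function of $\mathcal P_{\mathcal S}X$. We claim that, for $P\in\mathcal L$,

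$$\mathcal S_l\to\mathcal S,\quad P_l\in\mathcal N(\mathcal S_l),\quad D(P_l,P)\to0\qquad\Longrightarrow\qquad P\in\mathcal N(\mathcal S).\tag{A1}$$

Along a subsequence, the predictor densities $f_l$ converge in $L^1$. Their limit is $f$, because $g_1=1$.

Fix $j$. Under $P_l$, the regression of $g_j(Y)$ has a version $u_l$ on all of $\mathbb R^p$ that is bounded by one and invariant under translations in $\mathcal S_l^\perp$. Along a further subsequence, $u_l$ has a weak-$*$ limit $u$ in $L^\infty(\mathbb R^p)$. For $v\in\mathcal S^\perp$, choose $v_l\in\mathcal S_l^\perp$ with $v_l\to v$. For integrable $\phi$,

$$\int u_l(x)\phi(x-v_l)\,dx=\int u_l(x)\phi(x)\,dx.$$

Translation is continuous in $L^1$, so we may pass to the limit. Hence $u$ is invariant under $\mathcal S^\perp$, and is almost everywhere a function of $\mathcal P_{\mathcal S}x$.

Now $f_lu_l$ converges to $fu$ weakly in $L^1$, and to $f\mu_j$ in $\|\cdot\|_*$. The two limits have the same convolution with $e^{-|x|}$, whose Fourier transform has no zeros. They are therefore equal, which proves (A1).

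Let $D_\infty(\mathcal S)$ be the $D$-distance from $P$ to $\mathcal N(\mathcal S)$. Then

$$\sup_{\mathcal S}|D_n(\mathcal S)-D_\infty(\mathcal S)|\le D(\hat P_n,P),\qquad E\{D(\hat P_n,P)^2\}\le1/n.$$

Markov's inequality gives the simultaneous level statement. If $\mathcal S$ is not sufficient, (A1) shows that $D_\infty$ is bounded away from zero near $\mathcal S$. This proves (iii) and the claim in §3·3.

The subspaces of a given dimension form a compact set. Hence $D_\infty$ is bounded away from zero over all subspaces of dimension less than $d_T$. The least $d'$ with $\inf_{\dim\mathcal S=d'}D_n(\mathcal S)\le n^{-1/4}$, taken to be $p$ if there is none, is therefore consistent. This proves (v).

*Necessity.* Suppose (i) fails. Choose $f\in\mathcal F$ that is positive on an open ball $B$, and a nonzero $b\in\mathcal S$. Choose disjoint open intervals $I_1,I_2,\ldots$ such that each slab $A_i=\{x:b^{\mathsf T}x\in I_i\}$ meets $B$. Take a closed ball $B_i\subset A_i\cap B$ of positive radius. Let $P[Q,Q']$ have predictor density $f$, conditional law $Q'$ on $\bigcup_iB_i$, and conditional law $Q$ elsewhere.

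By Lemma A2 there are two cases.

If $\mathcal R$ is not closed, choose $(Q_l,Q_l')\in\mathcal R$ converging to $(Q,Q')\notin\mathcal R$ with summable distances, and put $P_l=P[Q_l,Q_l']$. Summability provides a dominating function.

If $\mathcal R$ is closed but not convex, two pairs $(Q_0,Q_0')$ and $(Q_1,Q_1')$ in $\mathcal R$ have a midpoint $(Q,Q')\notin\mathcal R$. Obtain $P_l$ by applying Lemma A1(ii) to $P[Q_0,Q_0']$ and $P[Q_1,Q_1']$.

In both cases $\operatorname{span}(b)$, and hence $\mathcal S$, is sufficient under every $P_l$. Moreover,

$$P_l\rightharpoonup P_\infty=P[Q,Q'],\qquad T(Q)\ne T(Q').$$

Any law that agrees with $P_\infty$ on one slab $A_i$ has $d_T=p$. Indeed, let $v\ne0$ be orthogonal to a proper subspace. If $v$ is short enough, the points $x\in B_i$ with $x+v\in(A_i\cap B)\setminus B_i$ form a set of positive Lebesgue measure. Since $f>0$ on $B$, this contradicts (1) for that subspace.

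In particular, $P_\infty$ is an alternative. By Lemma A1(i), every test of level $\alpha$ has power at most $\alpha$ there. So (ii) fails.

Now let $\Omega=(\mathbb N\cup\{\infty\})^{\mathbb N}$, a compact metrizable space. For $\omega\in\Omega$, let $P_\omega$ agree with $P_{\omega_i}$ on $A_i$ for each $i$, and with $P_1$ outside the slabs. All these laws have a common dominating function, and the probability of $\bigcup_{i>N}A_i$ tends to zero as $N\to\infty$. Thus $\omega^{(l)}\to\omega$ implies $P_{\omega^{(l)}}\rightharpoonup P_\omega$, and $\omega\mapsto P_\omega^n\varphi_n$ is continuous for every test.

Let $\Omega_0$ consist of the points with all coordinates finite. It is a dense $G_\delta$ set, and on it $P_\omega\in\mathcal N(\mathcal S)$ and $d_T\le1$. Its complement is also dense, and there $d_T=p$.

Suppose $P_\omega^n\varphi_n\to1$ for every $\omega\notin\Omega_0$. Then

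$$\bigcap_N\bigcup_{n\ge N}\{\omega:P_\omega^n\varphi_n>(1+\alpha)/2\}$$

is a dense $G_\delta$ set. By Baire's theorem it meets $\Omega_0$, so $\limsup_nP_\omega^n\varphi_n>\alpha$ for some $\omega\in\Omega_0$. Hence (iv) fails. Taking $\varphi_n=1(\hat d=p)$ for a proposed estimator $\hat d$ shows that (v) fails. □

### A·3. *Proof of Proposition 1*

(i) Apply Lemma A1 with $b\in\mathcal S$. Interlacing null laws gives a null law, so every finite average of null laws is undetectable. Such averages are dense in the closed convex hull, and $P^n\varphi$ is continuous in total variation.

If $P$ lies outside that hull, the Hahn–Banach theorem gives a bounded function of $(X,Y)$ whose mean under $P$ exceeds the supremum of its null means. Its sample average and Chebyshev's inequality give the required tests.

(ii) Replace each $Q_x$ by its histogram on equal bins, and round the bin probabilities to multiples of $1/N$ that sum to one. This approximates $P$ arbitrarily well in total variation. The result is an average of $N$ laws, under each of which every $Q_x$ is uniform on a single bin. Under these laws $T(Q_x)$ is constant, so (i) applies.

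(iii) Under a null law, $F(y\mid X)$ and $F(y\mid X')$ both lie in $[0,1/2)$ or both lie in $[1/2,1]$. So (3) holds, and it is preserved by mixtures and total variation limits.

Conversely, assume (3). By continuity it holds almost surely for all $y$ simultaneously. For $0<u<1/2$ it gives $F^{-1}(u\mid X')\le F^{-1}(u+1/2\mid X)$. Let $c_u$ be the conditional essential supremum of $F^{-1}(u\mid X)$ given $\mathcal P_{\mathcal S}X$. Then, almost surely,

$$F^{-1}(u\mid X)\le c_u\le F^{-1}(u+1/2\mid X).$$

Cut $Q_x$ at its quantiles into $2N$ pieces of equal mass, and normalize them to laws $Q_x^1,\ldots,Q_x^{2N}$. For $1\le l<N$, the pieces $Q_x^l$ and $Q_x^{N+l+1}$ lie on opposite sides of $c_{l/(2N)}$. Give each weight $(1-\epsilon)/2$, and give weight $\epsilon$ to the normal law with mean $c_{l/(2N)}$ and unit variance. This mixture has the unique median $c_{l/(2N)}$, so it defines a null law. The average of these $N-1$ null laws is within $\epsilon+1/N$ of $P$ in total variation. Apply (i). □

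### A·4. *Geometry of the level sets*

From here on, $C$ denotes constants that do not depend on $n$ or on the laws considered.

**LEMMA A3.** *(i) If $k=d$, there are $\theta_0$ in the interior of $\Theta$, $u\in\mathbb R^J$ and $v\in\mathcal K(\theta_0)$ with $D^2\Phi(\theta_0)(u,v)\ne0$.*

*(ii) If $k\ne p$, the connected component of the level set through $\eta$ is $\{\eta+\mathcal K(\eta)\}\cap O$. There is also a smooth matrix function $\Lambda$ on $O\times O$ with*

$$\Phi(\theta)-\Phi(\eta)=\Lambda(\theta,\eta)\,D\Phi(\eta)(\theta-\eta).\tag{A2}$$

*Proof.* Let $R(\theta)$ be the orthogonal projection onto $\mathcal K(\theta)$, and let $\dot R$ be its derivative in a direction $u$. Suppose that $D^2\Phi(u,v)=0$ for all $v\in\mathcal K(\theta)$. Differentiating $(D\Phi)R=0$ gives $(D\Phi)\dot R=0$. Thus $R\dot R=\dot R$ and, by symmetry, $\dot RR=\dot R$. Differentiating $R^2=R$ now gives $\dot R=0$.

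If (i) were false, $R$ would therefore be constant on the interior of $\Theta$, contrary to Condition 4.

If $k\ne p$, polarization gives $D^2\Phi(u,v)=0$ for all $u,v\in\mathcal K(\theta)$. So $R$ is constant along each component of a level set. The component through $\eta$ then lies in the convex set $\{\eta+\mathcal K(\eta)\}\cap O$. It is relatively closed, and it is relatively open because the dimensions agree. Hence it is the whole set.

Consequently, the left side of (A2) vanishes on the zero set of $H(\theta,\eta)=D\Phi(\eta)(\theta-\eta)$. The derivative of $H$ in $\theta$ has full rank. Near a zero, use the components of $H$ as some of the coordinates; Taylor's formula with integral remainder then gives a local $\Lambda$. Away from the zeros, take $\Lambda=\{\Phi(\theta)-\Phi(\eta)\}H^{\mathsf T}/|H|^2$. A partition of unity combines these choices. □

We need some properties of the norm. By the Fourier representation in §2·1, $\|\cdot\|_*$ on the cube is equivalent to the dual norm of the Sobolev space $H^r$, where $r=(p+1)/2\le p$. Multiplication by a $C^p$ function and averaging over $w$ are bounded on $L^2$ and on $H^p$. By interpolation they are bounded on $H^r$. Duality gives

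$$\|\chi u\|_*\le C\|\chi\|_{C^p}\|u\|_*,\qquad\|\bar u\|_*\le C\|u\|_*,\qquad\|u\|_2^2\le C\|u\|_{C^p}\|u\|_*.\tag{A3}$$

On a slice with $z$ fixed, the kernel restricts to $e^{-|w-w'|}$, and the same duality holds in dimension $p-d$. We also have

$$\|u\|_*\le\|u\|_1,\qquad\|u\|_*\le\int\|u(z,\cdot)\|_*\,dz,\qquad|\bar u(z)|\le C\|u(z,\cdot)\|_*.\tag{A4}$$

These follow, respectively, from the bound on the kernel, Minkowski's inequality, and duality with a constant function.

Define

$$N(u)^2=\begin{cases}0,&k=0,\\ \int\|u(z,\cdot)\|_*^2\,dz,&k=d,\\ \|u\|_2^2,&k=p.\end{cases}$$

Then $N(u)\le\|u\|_2$ and $N(\chi u)\le C\|\chi\|_{C^p}N(u)$.

**LEMMA A4.** *If $P\in\mathcal L_p$ and $P'\in\mathcal N_s$, then*

$$\Delta(P)\le C\{\|q_{P'}-q_P\|_*+N(q_{P'}-q_P)^2\}.$$

*Proof.* Primes refer to $P'$. Put $\delta=\theta'-\theta$. The identity

$$f'\delta=(f'\theta'-f\theta)-\theta(f'-f)\tag{A5}$$

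and the $C^p$ bounds on $1/f'$ and $\theta$ give $\|\delta\|_*\le C\|q_{P'}-q_P\|_*$, and similarly for $N$. It is therefore enough to prove that $\Delta(P)\le C\{\|\delta\|_*+N(\delta)^2\}$. By (A3), $\Delta(P)\le C\|t-h\|_*$ for every bounded function $h$ of $z$ alone.

If $k=p$, take $h=t'$. Since $t'-t=D\Phi(\theta)\delta+O(|\delta|^2)$, the claim follows from (A3) and (A4).

If $k\ne p$, take $h=\Phi(\bar\theta)$. By (A2) and (A3),

$$\Delta(P)\le C\|D\Phi(\bar\theta)(\theta-\bar\theta)\|_*\le C\|\delta\|_*+C\|D\Phi(\bar\theta)(\theta'-\bar\theta')\|_*.\tag{A6}$$

For each $z$, the continuous function $\theta'(z,\cdot)$ takes its values in one component of a level set. By Lemma A3(ii), that component contains $\bar\theta'(z)$, and $\theta'-\bar\theta'\in\mathcal K(\bar\theta')$. If $k=0$, the last term of (A6) therefore vanishes.

If $k=d$, put $A(z)=D\Phi(\bar\theta)-D\Phi(\bar\theta')$, so that $|A|\le C|\bar\delta|$. Then

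$$\begin{aligned}D\Phi(\bar\theta)(\theta'-\bar\theta')&=A\,(\theta-\bar\theta+\delta-\bar\delta)\\&=-D^2\Phi(\bar\theta)(\bar\delta,\theta-\bar\theta)+A\delta+O(|\bar\delta|^2).\end{aligned}$$

By (A3), the first term has norm at most $C\|\delta\|_*$. By (A4), the other two together have norm at most

$$C\int\{|\bar\delta(z)|\,\|\delta(z,\cdot)\|_*+|\bar\delta(z)|^2\}\,dz\le CN(\delta)^2.\qquad\square$$

### A·5. *Proof of Theorem 2(i)*

Let $P\in\mathcal N_s\cup\mathcal L_p$. Write $q=q_P$ and $e=q-\tilde q$. For $j=1,2$,

$$E\|\hat q_j-q\|_*^2\le(1+M)/n'.\tag{A7}$$

Suppose $k>0$ and condition on the first sample. Let $\Pi_m$ be the orthogonal projection onto the $\phi_l$, acting on the first $k$ coordinates. The mean of $U_n$ is

$$B=\iint K_m(x,x')\,e(x)^{\mathsf T}e(x')\,dx\,dx'=N(\Pi_me)^2.$$

The projection is orthogonal for $N$ as well, and $\|e\|_{C^s}\le C$. Jackson's approximation theorem therefore gives

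$$B\le N(e)^2\le B+\|e-\Pi_me\|_2^2\le B+Cm^{-2s}\le B+C\rho_n.\tag{A8}$$

As an operator on $L^2$, $K_m$ satisfies $0\le K_m\le I$, so $\|K_me\|_2^2\le B$. Also $\iint K_m^2\le m^k$. Hoeffding's decomposition and Condition 5 yield

$$\operatorname{var}(U_n)\le\frac{4E[\{G^{\mathsf T}(K_me)(X)\}^2]}{n'}+\frac{2E[\{G_1^{\mathsf T}G_2K_m(X_1,X_2)\}^2]}{n'(n'-1)}\le C\Big(\frac Bn+\frac{m^k}{n^2}\Big).$$

Since $m^{k/2}/n\le C\rho_n$, Chebyshev's inequality and (A7) show that

$$|U_n-B|\le B/2+C\rho_n,\qquad\|\hat q_j-q\|_*\le Cn^{-1/2}\quad(j=1,2)\tag{A9}$$

with probability at least $1-\min(\alpha,\gamma)$. If $k=0$, then (A8) and (A9) hold with $B=U_n=0$. We work on the event (A9).

If $P\in\mathcal N_s$, then $\|e\|_*\le V_n+C\rho_n$ and $N(e)^2\le2|U_n|+C\rho_n$. Lemma A4, applied to $\tilde P$ and the null law $P$, gives

$$\Delta(\tilde P)\le\lambda(V_n+|U_n|+\rho_n)$$

for a suitable constant $\lambda$. This proves the level statement.

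If $P\in\mathcal L_p$, the definition of $\tilde q$ gives $\|e\|_*\le2\|\hat q_1-q\|_*+1/n\le Cn^{-1/2}$. Now $\|e\|_{C^p}\le C$, so (A3) gives $B\le\|e\|_2^2\le Cn^{-1/2}$. The right side of (4) is therefore at most $C\rho_n$. Finally,

$$\tilde t-t=\Big[\int_0^1D\Phi\{\theta+\tau(\tilde\theta-\theta)\}\,d\tau\Big](\tilde\theta-\theta),$$

and the matrix in brackets is bounded in $C^p$. By (A3) and (A5), $|\Delta(\tilde P)-\Delta(P)|\le C\|e\|_*\le C\rho_n$. So (4) holds once $\Delta(P)$ exceeds a large enough multiple of $\rho_n$. □

### A·6. *Proof of Theorem 2(ii)*

Let $X$ be uniform. For $\theta_0$ in the interior of $\Theta$, choose a nondegenerate simplex in $O$ with centroid $\theta_0$. Its vertices are the moments of laws $H_0,\ldots,H_J\in\mathcal M$. Let $\pi_l(\theta)$ be the barycentric coordinates, which are affine and bounded away from zero near $\theta_0$.

A function $\theta(x)$ with values near $\theta_0$ defines a joint law through $Q_x=\sum_l\pi_l\{\theta(x)\}H_l$. Its conditional moment function is $\theta(x)$, and it satisfies Condition 5 if $M$ is large. In bounding total variation distances we may suppose that the mixture label $l$ is observed in place of $Y$. Throughout, $\epsilon>0$ is a small constant.

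*The rate $n^{-1/2}$.* Choose $u$ with $D\Phi(\theta_0)u\ne0$. Compare the null function $\theta_0$ with $\theta_0+\epsilon n^{-1/2}x_pu$. The latter has $\Delta\ge c\epsilon n^{-1/2}$, and the chi-squared divergence between the samples is at most $\exp(C\epsilon^2)-1$. This proves the result when $s\ge k/4$.

*A family of null laws.* Now let $s<k/4$. If $k=d$, take $\theta_0$, $u$ and $v$ from Lemma A3(i). If $k=p$, take $u=0$, and choose an interior point $\theta_0$ and $v\in\mathcal K(\theta_0)$ with $D^2\Phi(\theta_0)(v,v)\ne0$. In either case the polynomial

$$h(x_p)=D^2\Phi(\theta_0)(u+x_pv,\ u+x_pv)$$

is not constant.

The implicit function theorem, applied to a correction in $\mathcal K(\theta_0)^\perp$, gives a smooth map $\Gamma$ near the origin of $\mathbb R^2$ with

$$\Gamma(\sigma,\tau)=\theta_0+\sigma u+\tau v+O(\sigma^2+\tau^2),\qquad\Phi\{\Gamma(\sigma,\tau)\}=\Phi(\theta_0+\sigma u).\tag{A10}$$

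Let $\zeta$ be a smooth function equal to one on $[0,1]^k$ and supported in $(-1,2)^k$. Let $\vartheta_j$ $(j\in\mathbb Z^k)$ be independent and uniform on $[0,2\pi]$. With $a=\epsilon m^{-s}$, define

$$\xi(x)=\cos\Big\{\sum_j\vartheta_j\,\zeta(mx_{(1)}-j)\Big\},\qquad\theta_\xi(x)=\Gamma\{a\xi(x),\,ax_p\xi(x)\}.$$

At each $x$, at least one $\vartheta_j$ has coefficient one, so the phase is uniform modulo $2\pi$. Thus $\xi(x)$ has the law of $\cos\vartheta_0$ at every $x$.

Derivatives of $\theta_\xi-\theta_0$ of order $i\le p$ are bounded by $Cam^i$. Interpolation gives $\|\theta_\xi-\theta_0\|_{C^s}\le C\epsilon$. By (A10), $\Phi(\theta_\xi)=\Phi(\theta_0+a\xi u)$. This is constant if $k=p$, and is a function of $z$ if $k=d$. Every realization therefore defines a law $P_\xi\in\mathcal N_s$.

*The alternative.* Put

$$\theta_*(x)=E\{\theta_\xi(x)\}=E\{\Gamma(a\cos\vartheta_0,\ ax_p\cos\vartheta_0)\}.$$

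This depends only on $x_p$, and $\|\theta_*-\theta_0\|_{C^p}\le Ca$. It defines a law $P_*\in\mathcal L_p$.

The expectation $t_a=E[\Phi\{\theta_\xi(x)\}]$ does not depend on $x$. Also $\theta_\xi-\theta_*=a\xi(u+x_pv)+O(a^2)$ and $E\{\xi(x)^2\}=1/2$. Expanding $\Phi$ about $\theta_*(x)$ and taking expectations gives, uniformly in $x$,

$$\Phi\{\theta_*(x)\}=t_a-a^2h(x_p)/4+O(a^3).$$

Since $h$ is not constant, $\Delta(P_*)\ge ca^2\ge c'\epsilon^2\rho_n$ for small $\epsilon$.

*Indistinguishability.* Let $\xi'$ be an independent copy of $\xi$, and put

$$W=\int\sum_l\frac{\{\pi_l(\theta_\xi)-\pi_l(\theta_*)\}\{\pi_l(\theta_{\xi'})-\pi_l(\theta_*)\}}{\pi_l(\theta_*)}\,dx.$$

Then $1+W\ge0$, and the chi-squared divergence of the mixture $E(P_\xi^n)$ from $P_*^n$ satisfies

$$1+\chi^2=E\{(1+W)^n\}\le E(e^{nW}).$$

Write $W=\sum_jW_j$, where $W_j$ is the integral over the cell $mx_{(1)}\in j+[0,1]^k$. Each $W_j$ has mean zero, because the $\pi_l$ are affine, and $|W_j|\le Ca^2m^{-k}$.

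The variable $W_j$ depends only on the phases with index $i$ satisfying $|i-j|_\infty\le1$. Hence the $W_j$ are independent within each of the $3^k$ residue classes of $j$ modulo 3. Hölder's inequality across classes and Hoeffding's lemma within them give

$$E(e^{nW})\le\exp(Cn^2a^4m^{-k})=\exp(C\epsilon^4n^2m^{-4s-k})\le\exp(C\epsilon^4).$$

For small $\epsilon$, the total variation distance between $E(P_\xi^n)$ and $P_*^n$ is at most $\gamma$. Every test of level $\alpha$ then satisfies $P_*^n\varphi\le E(P_\xi^n\varphi)+\gamma\le\alpha+\gamma$. □
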